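# Consistency of Directional Nonlinear Principal Components: a rotation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin, Nordhausen, and Radojicic (2026) have introduced a nonlinear, one-sided form of Principal Component Analysis in which directions are ranked by the arc lengths of center-outward quantile curves. Their main result is the consistency of the empirical principal directions and curves. Its proof goes through nine lemmas, two argmax theorems, and an induction over random feasible sets. We give a proof consisting of one Riemann-sum computation and one extraction of a subsequence in the orthogonal group. It treats all directions at once, allows for ties, and also yields almost sure convergence.

## 1 Introduction

Principal components are traditionally extracted one at a time, each direction maximizing a measure of spread under constraints imposed by its predecessors. Measure transportation, brought to the subject by Gunsilius and Schennach (2023), lets such directions describe curves instead of lines. In the method of Hallin, Nordhausen, and Radojicic (2026), henceforth HNR, the center-outward quantile function maps each radius of the unit ball to a curve, and spread is a mean squared arc length along that curve. This produces $2d$ ordered directions in dimension $d$.

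Theorems 4.1–4.3 of HNR establish the consistency of the first direction, of the later ones, and of the associated curves. We know of no proof other than theirs. It has two obstacles to overcome.

### 1.1 Arc lengths

Length is not continuous under uniform convergence, so a consistent estimator of the quantile function need not give a consistent criterion. In their Lemmas A.2–A.4, HNR obtain uniform convergence of the criterion from separate bounds on four errors, due to estimation, polygonal approximation, quadrature, and trimming.

### 1.2 Random constraints

From the second step on, the feasible set depends on the data. The same issue arises in projection pursuit, where it is handled by induction on the number of directions (see, e.g., Bali et al., 2011, Theorem 4.1). Cox (2022) gives an argmax theorem for converging deterministic feasible sets. HNR develop one for random feasible sets (their Theorem A.2 and Lemmas A.5–A.7). They then prove Hausdorff convergence of the orthogonal and antipodal parts of their constraints (Lemmas A.8 and A.9), and conclude by induction.

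### 1.3 A rotation-based approach

Two observations replace these developments.

First, each vertex of an empirical polygon is an exact value of the population quantile function, at an argument displaced by much less than the mesh. One first-order expansion therefore gives the length of every edge, and these lengths telescope.

Second, the empirical directions are, up to signs, members of one orthonormal basis. Modulo orthogonal transformations, they can form only finitely many configurations. Along a subsequence, they are thus the image of one fixed configuration under rotations tending to the identity. The same rotations carry all the feasible sets along exactly, so no convergence of sets has to be proved and no induction is needed.

Both observations have antecedents. The identity behind the first appears in the proof of HNR's Lemma A.4, where it bounds the error on the quantile function. The closest precedent we know for the second is in deflation-based independent component analysis, where bases of the estimated and true orthogonal complements are aligned one step at a time (see Virta et al., 2016, and the references there). Taking limits in an optimality inequality along convergent competitors is the classical argument for the maximum theorem of Berge (1963).

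We use none of these results. Beyond textbook facts, our only input is the regularity theorem of Figalli (2018), on which HNR also rely. That theorem concerns the population alone, and provides the derivative that appears in the definition of the criterion.

Sections 2 and 3 recall the population and empirical concepts, Section 4 states the results, and Section 5 offers closing comments. Appendix A contains the complete proofs. Appendix B, which those proofs do not use, discusses two conventions.

## 2 Nonlinear directional principal directions

### 2.1 Center-outward quantile functions

Let $d\ge2$, and write $\mathbb S_d$ for the open unit ball of $\mathbb R^d$ and $\mathcal S_{d-1}$ for the unit sphere. The following is HNR's Assumption 4.1.

**Assumption 2.1.** The sample $\mathbf X_1,\dots,\mathbf X_n$ is drawn independently from a distribution $\mathrm P$ whose density is bounded away from $0$ and $\infty$ on every compact subset of $\mathbb R^d$, and is locally $\alpha$-Hölder for some $\alpha\in(0,1)$.

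The *spherical uniform* distribution on $\mathbb S_d$ has a uniform radius and an independent uniform direction. The *center-outward quantile function* $\mathbf Q_\pm$ is the a.e. unique gradient of a convex function that pushes it forward to $\mathrm P$. The *center-outward distribution function* $\mathbf F_\pm$ is the gradient of the conjugate function (Hallin et al., 2021).

Under Assumption 2.1, Figalli (2018, Theorem 1.1(a) and footnote 2) proves that $\mathbf Q_\pm$ is a $C^{1,\alpha}_{\rm loc}$ diffeomorphism from $\mathbb S_d\setminus\{\mathbf 0\}$ onto the complement of a compact convex set $C$, and that $\mathbf F_\pm$ is its inverse outside $C$ and vanishes on $C$. In particular,

$$
\mathbf Q_\pm\in C^1(\mathbb S_d\setminus\{\mathbf 0\}),\qquad\text{and}\qquad \mathbf Q_\pm(\mathbf F_\pm(\mathbf x))=\mathbf x\ \text{ whenever }\ \mathbf F_\pm(\mathbf x)\ne\mathbf 0. \tag{2.1}
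$$

### 2.2 Principal directions and curves

Fix trimming levels with $0<\varepsilon_0<1-\delta_0<1$. For $\mathbf u\in\mathcal S_{d-1}$ and $r\in(0,1)$, put

$$
L_{\mathbf u}(r):=\int_{\varepsilon_0}^r\|\nabla\mathbf Q_\pm(t\mathbf u)\,\mathbf u\|\,\mathrm dt,
\qquad
M(\mathbf u):=\int_{\varepsilon_0}^{1-\delta_0}L_{\mathbf u}(r)^2\,\mathrm dr .
$$

Thus $L_{\mathbf u}$ is the arc length along $t\mapsto\mathbf Q_\pm(t\mathbf u)$, measured from $t=\varepsilon_0$.

Let $K\le 2d$ be the number of directions to be extracted. We view a $K$-tuple $\mathbf V=(\mathbf v_1,\dots,\mathbf v_K)$ of unit vectors as a $d\times K$ matrix. With $\mathcal V_{k-1}:=\{\mathbf v_1,\dots,\mathbf v_{k-1}\}$, the *feasible set* at step $k$ is

$$
\Lambda_k(\mathbf V):=\{\mathbf u\in\mathcal S_{d-1}:\mathbf u\perp\mathcal V_{k-1}\}\ \cup\ \big((-\mathcal V_{k-1})\setminus\mathcal V_{k-1}\big).
$$

In particular, $\Lambda_1(\mathbf V)=\mathcal S_{d-1}$. Orthogonal maps preserve orthogonality and antipodes, so

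$$
\Lambda_k(\mathbf R\mathbf V)=\mathbf R\,\Lambda_k(\mathbf V)\quad\text{for every orthogonal matrix }\mathbf R. \tag{2.2}
$$

Call $\mathbf V$ a *principal $K$-tuple* if $\mathbf v_k$ maximizes $M$ over $\Lambda_k(\mathbf V)$ for every $k\le K$, and let $\mathcal P_K$ be the set of principal $K$-tuples. HNR assume that there are *no ties*, meaning that each successive maximizer is unique. Then $\mathcal P_K$ has a single element $(\mathbf U_1,\dots,\mathbf U_K)$. The vector $\mathbf U_k$ is the $k$th *principal direction*, and $r\mapsto\mathbf Q_\pm(r\mathbf U_k)$ is the $k$th *principal curve*.

## 3 Empirical principal directions

The empirical center-outward distribution function matches the observations optimally with a grid of $n$ points in $\mathbb S_d$. Let $\mathbf F_n$ be its continuous interpolation (Hallin et al., 2021) and $\mathbf Q_n$ the inverse of $\mathbf F_n$. These are HNR's $\overline{\mathbf F}{}^{(n)}_\pm$ and $\overline{\mathbf Q}{}^{(n)}_\pm$. They enter our argument only through the relation and the error

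$$
\mathbf F_n(\mathbf Q_n(\mathbf y))=\mathbf y,
\qquad
s_n:=\sup_{\mathbf x\in\mathbb R^d}\|\mathbf F_n(\mathbf x)-\mathbf F_\pm(\mathbf x)\| . \tag{3.1}
$$

At step $k$, choose a number of radii $m_R^k=m_R^k(n)$ and trimming levels $\delta^{(n)}_{1;k}$ and $\delta^{(n)}_{2;k}$. Suppressing the dependence on $n$ and $k$, write

$$
h:=\frac1{m_R^k+1},\qquad r_j:=jh,\qquad p:=\big\lfloor \delta^{(n)}_{1;k}/h\big\rfloor,\qquad q:=\big\lfloor (1-\delta^{(n)}_{2;k})/h\big\rfloor .
$$

The empirical criterion replaces arcs with polygons:

$$
M^{(n)}_k(\mathbf u):=h\sum_{j=p}^{q}\Bigg(\sum_{l=p+1}^{j}\big\|\mathbf Q_n(r_l\mathbf u)-\mathbf Q_n(r_{l-1}\mathbf u)\big\|\Bigg)^2 . \tag{3.2}
$$

The *empirical principal directions* $\mathbf U^{(n)}=(\mathbf U^{(n)}_1,\dots,\mathbf U^{(n)}_K)$ are selected recursively: $\mathbf U^{(n)}_k$ is any measurable maximizer of $M_k^{(n)}$ over a finite, nonempty search grid $\mathfrak G_k^{(n)}\subset\Lambda_k(\mathbf U^{(n)})$. The resolution of these grids is

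$$
\rho_n:=\max_{k\le K}\ \sup_{\mathbf w\in\Lambda_k(\mathbf U^{(n)})}\operatorname{dist}\big(\mathbf w,\mathfrak G^{(n)}_k\big).
$$

## 4 Large-sample asymptotics

**Assumption 4.1.** For each $k\le K$, as $n\to\infty$, we have $m_R^k\to\infty$, $\delta_{1;k}^{(n)}\to\varepsilon_0$, and $\delta_{2;k}^{(n)}\to\delta_0$. Moreover,

$$
\eta_n:=\rho_n+s_n\max_{k\le K}m_R^k=o_{\rm P}(1).
$$

HNR's hypotheses imply Assumption 4.1. They require $m_Rs_n\to0$ almost surely, with the step index suppressed in their notation. They also require asymptotically dense search grids (see Appendix B.1).

Their remaining conditions are not needed here. These are the monotonicity of the trimming levels, a lower bound on the total grid size, uniqueness of the empirical maximizers, and their Assumption 4.2. The last of these makes the population directions insensitive to a reduction of the trimming.

We begin with the directions.

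**Theorem 4.1.** *Under Assumptions 2.1 and 4.1,*

$$
\operatorname{dist}\big(\mathbf U^{(n)},\mathcal P_K\big)=o_{\rm P}(1).
$$

*In particular, if there are no ties, then $\|\mathbf U_k^{(n)}-\mathbf U_k\|=o_{\rm P}(1)$ for every $k\le K$. If $\eta_n\to0$ almost surely, these convergences hold almost surely.*

In the absence of ties, $K=1$ gives HNR's Theorem 4.1 and $K=2d$ gives their Theorem 4.2. The next result contains both statements of their Theorem 4.3.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and suppose that there are no ties. For every $k\le K$ and $\varepsilon\in(0,1/2]$,*

$$
\sup_{r\in[\varepsilon,1-\varepsilon]}\big\|\mathbf Q_n(r\mathbf U_k^{(n)})-\mathbf Q_\pm(r\mathbf U_k)\big\|=o_{\rm P}(1).
$$

*The same holds with the uninterpolated empirical quantile function in place of $\mathbf Q_n$, over those $r\in[\varepsilon,1-\varepsilon]$ for which it is defined at $r\mathbf U^{(n)}_k$. If $\eta_n\to0$ almost surely, both convergences hold almost surely.*

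Ties occur in the most familiar models. If $\mathrm P$ is symmetric about a point $\boldsymbol\mu$, uniqueness of the quantile function gives $\mathbf Q_\pm(-\mathbf y)=2\boldsymbol\mu-\mathbf Q_\pm(\mathbf y)$, whence $M(-\mathbf u)=M(\mathbf u)$. The no-ties condition thus fails for every nondegenerate Gaussian distribution, whereas the first statement of Theorem 4.1 still applies.

## 5 Conclusion and outlook

The consistency of directional nonlinear principal components rests on the continuous differentiability of $\mathbf Q_\pm$ away from the origin and on the compactness of the orthogonal group. The rotation argument uses nothing about arc lengths except Lemma A.1 below. It therefore applies to any criterion with the same convergence property, under either the present constraints or plain orthogonality constraints. Like HNR, we take the condition $m_R^ks_n\to0$ as a hypothesis. Turning it into an explicit choice of $m_R^k$ requires a rate for $s_n$, which is a separate problem.

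## Appendix

## A Proofs

Let $s_n<\|\mathbf y\|<1-s_n$, and put $\mathbf z:=\mathbf F_\pm(\mathbf Q_n(\mathbf y))$. By (3.1), $\|\mathbf z-\mathbf y\|\le s_n$, so $\mathbf z\ne\mathbf 0$. Hence (2.1) gives

$$
\mathbf Q_n(\mathbf y)=\mathbf Q_\pm(\mathbf z),\qquad\|\mathbf z-\mathbf y\|\le s_n. \tag{A.1}
$$

### A.1 Proof of Theorem 4.1

A sequence of random variables tends to zero in probability if and only if every subsequence has a further subsequence tending to zero almost surely. Both versions of the theorem therefore follow from a deterministic claim:

> For any realization, and along any subsequence on which $\eta_n\to0$, we have $\operatorname{dist}(\mathbf U^{(n)},\mathcal P_K)\to0$.

Fix such a realization and subsequence. All limits below are taken along it or along further subsequences.

**Lemma A.1.** *If unit vectors $\mathbf u_n$ converge to $\mathbf u$, then $M_k^{(n)}(\mathbf u_n)\to M(\mathbf u)$ for every $k\le K$.*

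**Proof.** We have $h\to0$, $s_n=o(h)$, $r_p\to\varepsilon_0$, and $r_q\to1-\delta_0$. Fix a compact annulus $A\subset\mathbb S_d\setminus\{\mathbf 0\}$ whose interior contains $\{\varepsilon_0\le\|\mathbf y\|\le1-\delta_0\}$. By (2.1), $\nabla\mathbf Q_\pm$ is bounded and uniformly continuous on $A$. This makes all the remainders below uniform in $l$ and $j$.

For large $n$ and $p\le l\le q$, (A.1) gives $\mathbf Q_n(r_l\mathbf u_n)=\mathbf Q_\pm(\mathbf z_l)$ with $\mathbf z_l=r_l\mathbf u_n+o(h)$. Thus, for $p<l\le q$,

$$
\mathbf z_l-\mathbf z_{l-1}=h\mathbf u_n+o(h)=h\mathbf u+o(h).
$$

The segment $[\mathbf z_{l-1},\mathbf z_l]$ is within $o(1)$ of $r_l\mathbf u$, and so eventually lies in $A$. Integrating $\nabla\mathbf Q_\pm$ along it, we find that the $l$th edge has length

$$
\begin{aligned}
\|\mathbf Q_\pm(\mathbf z_l)-\mathbf Q_\pm(\mathbf z_{l-1})\|
&=\big\|\big(\nabla\mathbf Q_\pm(r_l\mathbf u)+o(1)\big)\big(h\mathbf u+o(h)\big)\big\|\\
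&=hL_{\mathbf u}'(r_l)+o(h)\\
&=L_{\mathbf u}(r_l)-L_{\mathbf u}(r_{l-1})+o(h).
\end{aligned}
$$

There are at most $1/h$ edges, and $L_{\mathbf u}(r_p)\to L_{\mathbf u}(\varepsilon_0)=0$. The inner sum in (3.2) therefore telescopes to $L_{\mathbf u}(r_j)+o(1)$. Since the values $L_{\mathbf u}(r_j)$ are uniformly bounded,

$$
M_k^{(n)}(\mathbf u_n)=h\sum_{j=p}^qL_{\mathbf u}(r_j)^2+o(1).
$$

This Riemann sum of the continuous function $L_{\mathbf u}^2$ converges to $M(\mathbf u)$. $\square$

**Proof of the claim.** It suffices to extract, from any subsequence, a further one along which $\mathbf U^{(n)}$ converges to an element of $\mathcal P_K$.

Each empirical direction is either orthogonal to all its predecessors or opposite to one of them. Those of the first kind are orthonormal, and we complete them to the columns of an orthogonal matrix $\mathbf O_n$. Every $\mathbf U_k^{(n)}$ is then a column of $\mathbf O_n$ up to sign. In other words, $\mathbf U^{(n)}=\mathbf O_n\mathbf E_n$ for some $d\times K$ matrix $\mathbf E_n$ with entries in $\{-1,0,1\}$.

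There are finitely many such matrices, and the orthogonal group is compact. We may therefore pass to a subsequence on which $\mathbf E_n=\mathbf E$ is constant and $\mathbf O_n\to\mathbf O$. Put $\mathbf V:=\mathbf O\mathbf E$ and $\mathbf R_n:=\mathbf O_n\mathbf O^{-1}$. Then $\mathbf R_n\to\mathbf I$ and, by (2.2),

$$
\mathbf U^{(n)}=\mathbf R_n\mathbf V\to\mathbf V,
\qquad
\Lambda_k(\mathbf U^{(n)})=\mathbf R_n\Lambda_k(\mathbf V)\quad\text{for all }k\le K. \tag{A.2}
$$

Fix any $k\le K$. Since $\mathbf R_n\mathbf v_k=\mathbf U^{(n)}_k$ belongs to $\Lambda_k(\mathbf U^{(n)})$, (A.2) shows that $\mathbf v_k\in\Lambda_k(\mathbf V)$.

Now let $\mathbf w\in\Lambda_k(\mathbf V)$. By (A.2), $\mathbf R_n\mathbf w\in\Lambda_k(\mathbf U^{(n)})$, so some $\mathbf w_n\in\mathfrak G_k^{(n)}$ lies within $\rho_n$ of $\mathbf R_n\mathbf w$. In particular, $\mathbf w_n\to\mathbf w$. Lemma A.1 and the definition of $\mathbf U^{(n)}_k$ yield

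$$
M(\mathbf v_k)=\lim M_k^{(n)}(\mathbf U_k^{(n)})\ \ge\ \lim M_k^{(n)}(\mathbf w_n)=M(\mathbf w).
$$

Thus $\mathbf v_k$ maximizes $M$ over $\Lambda_k(\mathbf V)$ for every $k$, that is, $\mathbf V\in\mathcal P_K$. $\square$

### A.2 Proof of Theorem 4.2

Let $\varpi$ be the modulus of continuity of $\mathbf Q_\pm$ on the annulus $\{\varepsilon/2\le\|\mathbf y\|\le1-\varepsilon/2\}$, and put $\tau_n:=s_n+\|\mathbf U_k^{(n)}-\mathbf U_k\|$. Suppose that $\tau_n\le\varepsilon/2$ and $r\in[\varepsilon,1-\varepsilon]$.

Let $\mathbf x$ be the value at $r\mathbf U_k^{(n)}$ of either the interpolated or the uninterpolated empirical quantile function. In both cases $\mathbf F_n(\mathbf x)=r\mathbf U_k^{(n)}$, so $\|\mathbf F_\pm(\mathbf x)-r\mathbf U_k\|\le\tau_n$. Hence $\mathbf F_\pm(\mathbf x)$ lies in the annulus, and (2.1) gives

$$
\|\mathbf x-\mathbf Q_\pm(r\mathbf U_k)\|=\|\mathbf Q_\pm(\mathbf F_\pm(\mathbf x))-\mathbf Q_\pm(r\mathbf U_k)\|\le\varpi(\tau_n).
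$$

This bound does not depend on $r$. By Assumption 4.1 and Theorem 4.1, $\tau_n\to0$ in probability, and almost surely if $\eta_n\to0$ almost surely. $\square$

## B Two conventions

### B.1 Density of the search grids

In HNR's procedure, the search at step $k$ covers all feasible antipodes, together with a grid on the sphere $S$ orthogonal to the previous directions (when $S$ is nonempty). They express asymptotic density as weak convergence of the empirical distribution of that grid to the uniform distribution on $S$. Since $S$ varies with $n$, we read this as the convergence to zero of the Prokhorov distance $\pi_n$ between the two distributions.

This implies $\rho_n\to0$, in the same mode of convergence. Indeed, for $t>0$, every ball of radius $t$ centered on $S$ has uniform measure at least some $c_t>0$ depending only on $t$ and $d$. As soon as $\pi_n<\min(t,c_t)$, the concentric ball of radius $2t$ has positive grid measure, and so contains a gridpoint.

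### B.2 The inverse of the interpolation

We have followed HNR in calling $\mathbf Q_n$ the inverse of $\mathbf F_n$, but invertibility plays no role. The proofs only require $\mathbf Q_n(\mathbf y)$ to be some solution of $\mathbf F_n(\mathbf x)=\mathbf y$ when $s_n<\|\mathbf y\|<1-s_n$.

Such a solution always exists. The continuous map $\mathbf z\mapsto\mathbf y+\mathbf z-\mathbf F_n(\mathbf Q_\pm(\mathbf z))$ sends the closed ball with center $\mathbf y$ and radius $s_n$ into itself, because $\mathbf z=\mathbf F_\pm(\mathbf Q_\pm(\mathbf z))$ there. Brouwer's theorem gives a fixed point $\mathbf z$, and $\mathbf x=\mathbf Q_\pm(\mathbf z)$ solves the equation.

## References

Bali, J. L., Boente, G., Tyler, D. E., and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Annals of Statistics* 39, 2852–2882.

Berge, C. (1963). *Topological Spaces*. Oliver and Boyd, Edinburgh.

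Cox, G. F. (2022). A generalized argmax theorem. arXiv:2209.08793.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. *Nonlinear Analysis* 177, 413–421. arXiv:1805.04946.

Gunsilius, F. and Schennach, S. (2023). Independent nonlinear component analysis. *Journal of the American Statistical Association* 118, 1305–1318.

Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Annals of Statistics* 49, 1139–1165.

Hallin, M., Nordhausen, K., and Radojicic, U. (2026). Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158.

Virta, J., Nordhausen, K., and Oja, H. (2016). Projection pursuit for non-Gaussian independent components. arXiv:1612.05445.
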